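# SHARP LIMITS OF THE GENERALIZED NEWTON METHOD UNDER NON-MONOTONE LIPSCHITZ AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Newton method for $0\in F(x)+T(x)$ in a real Hilbert space. Here $T$ is maximal monotone, the symmetric part of $F'(x_0)$ is positive and invertible, and $F'$ satisfies the center-Lipschitz condition in the inscribed sphere with $L$-average. The standard semi-local theorems require $L$ to be non-decreasing. We assume only that it is non-negative and integrable. The usual criterion $\beta\le b$ on the first step still gives convergence, but the usual error estimates fail. If $\beta\le\theta b$ with a fixed $\theta\in(0,1)$, the worst relative error after $n$ steps, over all problems and all averages, is $\big((2+o(1))/(n\log_2n)\big)^n$. For $\theta=1$ it is $(1/2+o(1))^n$. We also find the exact exponential rate at which the guaranteed convergence domain shrinks as the integral of $L$ grows, when the integral of the center average has a fixed bound in $(1/3,1]$. All matching examples are scalar equations.

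**Keywords.** Generalized Newton method; Maximal monotone operator; Lipschitz average; Semi-local convergence; Lower bound.

**2020 Mathematics Subject Classification.** 49M15, 65J15, 47H05.

## 1. Introduction

Let $H$ be a real Hilbert space, $F:H\to H$ a Fréchet differentiable map and $T:H\rightrightarrows H$ a maximal monotone operator. The generalized equation
$$0\in F(x^*)+T(x^*) \tag{1.1}$$
covers nonlinear equations, complementarity problems and variational inequalities. The generalized Newton method
$$0\in F(x_n)+F'(x_n)(x_{n+1}-x_n)+T(x_{n+1}),\qquad n=0,1,2,\dots \tag{1.2}$$
goes back to Josephy [6]. Uko [10] analysed it for Lipschitz continuous $F'$.

For equations, Wang [11] replaced the Lipschitz constant by a function $L$ of the distance to $x_0$, called the average (Definition 3.2); see also Ferreira and Svaiter [5]. Zhang, Wang and Guu [13] and Silva [8] extended this theory to (1.2). Let $R$ be the least number with $\int_0^RL(u)\,du=1$, and put $b=\int_0^RuL(u)\,du$. Then the method converges if its first step has length at most $\beta\le b$, and it converges quadratically if $\beta<b$. Argyros, George and Erappa [1] sharpened the estimates by means of a second, center average $L_0$, with the aim of reaching problems whose derivative is not Lipschitz. However, all these theorems take $L$ to be non-decreasing, or equivalently the majorant to have a convex derivative. This forces $F'$ to be Lipschitz on each ball about $x_0$ of radius less than $R$.

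In the local theory, where a different condition is imposed at the solution, Wang and Li [12] and Ferreira [4] removed the monotonicity of $L$. The result in [4] is superlinear convergence, with order $1+p$ if $u^{1-p}L(u)$ is non-decreasing. We know of no earlier superlinear rate that is uniform over all integrable averages.

We remove the monotonicity from the semi-local theory and determine how much of that theory survives. As in [1], the symmetric part of $F'(x_0)$ is positive and invertible. The averages are only non-negative and integrable.

- The criterion $\beta\le b$ still implies convergence (Theorem 3.5), but the error estimate of [1] fails (Remark 4.5).
- If $\beta\le\theta b$ with a fixed $\theta\in(0,1)$, the supremum of $\|x_n-x^*\|/\|x_0-x^*\|$ over all problems and averages is
$$\left(\frac{2+o(1)}{n\log_2n}\right)^n$$
(Theorem 4.3). For $\theta=1$ it is $(1/2+o(1))^n$ (Proposition 4.4).
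- Suppose that $R$ is arbitrary and we know only that $\int_0^RL_0\le q_0$ and $\int_0^RL\le q$. For fixed $q_0\in(1/3,1]$ and $q\to\infty$, the longest first step that guarantees convergence is $2^{-2q/\mu+O(\log q)}R$, where $\mu=\max\{1-q_0,1/2\}$ (Theorem 5.1).

The sharp constants come from one observation. An oscillation of $F'$ near a point $x$ forces $L$ to have mass at every larger dyadic distance from $\|x-x_0\|$ (Lemma 3.3).

Section 2 collects standard facts. Section 3 proves convergence, Section 4 gives the optimal error estimates, and Section 5 treats the convergence domain.

## 2. Preliminaries

The open and closed balls with center $x$ and radius $r$ are denoted by $U(x,r)$ and $\overline U(x,r)$. For a bounded linear operator $G$ put $\widehat G=\frac12(G+G^*)$. We write $G\succeq\mu$ if $\langle Gv,v\rangle\ge\mu\|v\|^2$ for all $v\in H$. If $\widehat G$ is positive and invertible, then $G\succeq1/\|\widehat G^{-1}\|$.

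**Lemma 2.1** (see [2, Chapter II], [10]). *If $G\succeq\mu>0$, then $(G+T)^{-1}$ is single-valued, defined on all of $H$, and Lipschitz with constant $1/\mu$.*

**Lemma 2.2** (Browder [3]). *A nonexpansive map of a closed ball of $H$ into itself has a fixed point.*

Put $E(x,y)=F(y)-F(x)-F'(x)(y-x)$. When $F'(x)\succeq\mu>0$, define
$$\Phi_x(y)=(F'(x)+T)^{-1}\big(F'(x)y-F(y)\big).$$
The fixed points of $\Phi_x$ are the solutions of (1.1), and $x^+=\Phi_x(x)$ is the Newton iterate from $x$. By Lemma 2.1,
$$\|\Phi_x(y)-\Phi_x(z)\|\le\|E(x,y)-E(x,z)\|/\mu. \tag{2.1}$$
In particular, every solution $x^*$ satisfies
$$\|x^+-x^*\|\le\|E(x,x^*)\|/\mu. \tag{2.2}$$
We also have
$$E(x,x^+)\in F(x^+)+T(x^+),\qquad \|x^+-x\|\le\|v\|/\mu\quad\text{for each }v\in F(x)+T(x). \tag{2.3}$$
The inclusion restates (1.2). The inequality holds because $x=(F'(x)+T)^{-1}(F'(x)x-F(x)+v)$.

## 3. Semi-local convergence

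From now on, $\widehat{F'(x_0)}$ is positive and invertible, $R>0$, and $L_0,L$ are non-negative integrable functions on $[0,R]$. The next two conditions are those of [1], without the monotonicity of the averages.

**Definition 3.1.** The *center-Lipschitz condition with $L_0$-average* is
$$\|\widehat{F'(x_0)}^{-1}\|\,\|F'(x)-F'(x_0)\|\le\int_0^{\|x-x_0\|}L_0(u)\,du,\qquad x\in U(x_0,R). \tag{3.1}$$

**Definition 3.2.** The *center-Lipschitz condition in the inscribed sphere with $L$-average* is
$$\|\widehat{F'(x_0)}^{-1}\|\,\|F'(y)-F'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du \tag{3.2}$$
for all $x,y$ with $\|x-x_0\|+\|y-x\|<R$.

Multiplying $F$ and $T$ by a positive number does not change the iterates. In proving convergence estimates we therefore assume that $x_0=0$ and $\|\widehat{F'(0)}^{-1}\|=1$. Put $\omega(t)=\int_0^tL(u)\,du$. Under (3.2), $F'$ is continuous on $U(0,R)$, and there
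$$F'(x)\succeq1-\omega(\|x\|). \tag{3.3}$$
If $\|x\|=r$, $\|u\|=1$ and $0\le d\le R-r$, then
$$\|E(x,x+du)\|\le\int_0^d\|F'(x+tu)-F'(x)\|\,dt\le\int_0^d\big(\omega(r+t)-\omega(r)\big)\,dt. \tag{3.4}$$

We need two further consequences of (3.2). Both come from applying it at an outer point and looking back towards the center. Let
$$\operatorname{osc}(x,\delta)=\sup\{\|F'(y)-F'(y')\|:\ y,y'\in\overline U(x,\delta)\}.$$

**Lemma 3.3.** *Assume (3.2). Let $r=\|x\|$, and let $\delta_0,\dots,\delta_{J-1}\ge0$ satisfy $\sum_i2^i\delta_i<R-r$. Then*
$$\sum_{i=0}^{J-1}\operatorname{osc}(x,\delta_i)\le2\big(\omega(R)-\omega(r)\big).$$
*In particular, $\operatorname{osc}(x,\delta)\le2(\omega(R)-\omega(r))/J$ whenever $(2^J-1)\delta<R-r$.*

**Proof.** Write $x=rp$ with $\|p\|=1$, and let $s,\delta\ge0$ satisfy $r+2s+\delta<R$. The point $z=x+sp$ has norm $r+s$, and every point of $\overline U(x,\delta)$ is within distance $s+\delta$ of $z$. Comparing two values of $F'$ with $F'(z)$ by (3.2), we get
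$$\operatorname{osc}(x,\delta)\le2\big(\omega(r+2s+\delta)-\omega(r+s)\big). \tag{3.5}$$
Set $s_J=0$ and $s_i=2s_{i+1}+\delta_i$, so that $s_0=\sum_i2^i\delta_i$. By (3.5), $\operatorname{osc}(x,\delta_i)\le2(\omega(r+s_i)-\omega(r+s_{i+1}))$. These bounds telescope. $\square$

**Lemma 3.4.** *Assume (3.2). If $\|p\|=1$ and $0\le s<t<R$, then*
$$\frac1{t-s}\int_s^t\|F'(\tau p)-F'(sp)\|\,d\tau\le\frac12\big(\omega(t)-\omega(s)\big).$$

**Proof.** Let $c$ be the least non-negative constant that can replace $1/2$ for all $s,t$. By (3.2), $c\le1$. Put $z=(s+t)/2$, $w_1=\omega(z)-\omega(s)$ and $w_2=\omega(t)-\omega(z)$. Applying (3.2) at $sp$ and at $zp$ gives
$$\|F'(zp)-F'(sp)\|\le\min\{w_1,w_2\}\le(w_1+w_2)/2.$$
Splitting the integral at $z$, we bound the mean by $\frac12\big(cw_1+cw_2+\frac12(w_1+w_2)\big)$. Hence $c\le c/2+1/4$, so $c\le1/2$. $\square$

The convergence criterion of [1, 13] is
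$$\omega(t)<\omega(R)=1\ \text{ for }t<R,\qquad\|x_1-x_0\|\le\beta,\qquad0<\beta\le b:=\int_0^RuL(u)\,du. \tag{3.6}$$
Define the majorizing function
$$h(t)=\beta-t+\int_0^t\omega(u)\,du.$$
Under (3.6), $h$ is convex and strictly decreasing on $[0,R]$, and $h(R)=\beta-b\le0$. So it has a unique zero $t^*\in(0,R]$.

**Theorem 3.5.** *Assume (3.2) and (3.6). Then (1.1) has exactly one solution $x^*$ in $\overline U(x_0,R)$. The sequence (1.2) is well defined and stays in $U(x_0,R)$. The errors $e_n=\|x_n-x^*\|$ satisfy*
$$\|x_n-x_0\|+e_n\le t^*,\qquad e_{n+1}\le\tfrac89e_n,\qquad n=0,1,2,\dots \tag{3.7}$$

**Proof.** We use invariant sets as in [5, 8], but evaluate the majorant at $\|x\|$ itself. Write $r=\|x\|$ and $\nu=1-\omega(r)=-h'(r)$. Call $x$ *good* if $r\le t^*$, $r<R$ and $d:=\|x^+-x\|\le h(r)/\nu$. By (3.3), $x^+$ is defined when $r<R$. The point $0$ is good.

Let $x$ be good. Convexity gives $0=h(t^*)\ge h(r)-\nu(t^*-r)$, so $r+d\le t^*$. If $t^*=R$, these inequalities are strict because $h'(R)=0>h'(r)$. Thus $\|x^+\|\le r+d<R$ in all cases. By (3.4),
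$$\|E(x,x^+)\|\le h(r+d)-h(r)+\nu d\le h(r+d)\le h(\|x^+\|).$$
By (2.3) and (3.3), $x^+$ is good. Hence all iterates exist and are good.

For a good $x$, put $s=t^*-r$. If $y\in\overline U(x,s)$, then (2.1) and (3.4) give
$$\|\Phi_x(y)-x\|\le d+\frac{h(t^*)-h(r)+\nu s}{\nu}\le s.$$
Moreover, $\|F'(y)-F'(x)\|\le\nu$ on $U(x,s)$, so $\Phi_x$ is nonexpansive on $\overline U(x,s)$. By Lemma 2.2, this ball contains a solution.

The open segment between two distinct points of $\overline U(0,R)$ lies in $U(0,R)$. By (3.3), $F$ is therefore strictly monotone on $\overline U(0,R)$, and the solution in that ball is unique. This proves the first inequality in (3.7).

Now take $x=x_n\ne x^*$, $u=(x^*-x)/e_n$ and $0<t<e_n$. Then
$$\|F'(x+tu)-F'(x)\|\le w:=\omega(r+t)-\omega(r)\le\nu.$$
If $t<e_n/3$, then (3.5) with $s=\delta=t$ bounds the same norm by $2(\nu-w)$. In that case the norm is at most $2\nu/3$. By (2.2) and (3.4), $e_{n+1}\le(\frac13\cdot\frac23+\frac23)e_n=\frac89e_n$. If $x_n=x^*$, then $x_{n+1}=x^*$. $\square$

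## 4. Optimal error estimates

For $0<\theta\le1$, let $\mathcal P(\theta)$ be the class of all data $(H,F,T,x_0,R,L,\beta)$ that satisfy (3.2), (3.6), $\beta\le\theta b$ and $x_0\ne x^*$. Define
$$W_n(\theta)=\sup_{\mathcal P(\theta)}\frac{e_n}{e_0}.$$
For a given problem write $m_k=e_{k+1}/e_k$, with $m_k=0$ if $e_k=0$.

We first give a way to verify (3.2) on the line. Let $g:\mathbb R\to\mathbb R$ be continuous. We say that a function $K\ge0$ *controls $g$ at $x$* if
$$|g(y)-g(x)|\le\int_x^{x+|y-x|}K(t)\,dt\qquad\text{for each }y\in\mathbb R.$$
Control is preserved by sums, including convergent series. Suppose that $K$ controls $g$ at each $x\ge0$, that $F'(x)-g(|x|)$ is constant, and that $F'(0)\ge1$. Since $\big||y|-|x|\big|\le|y-x|$, condition (3.2) then holds with $x_0=0$ for every integrable $L\ge K$ on $[0,R]$.

**Lemma 4.1.**

(a) *If $g$ is $\Lambda$-Lipschitz and constant on each side of $[v-w,v]$, then $\Lambda\mathbf 1_{[v-w,v+2w]}$ controls $g$ at each $x\le v+w$.*

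(b) *Let $g=c$ on $[v,\infty)$, $|g-c|\le a$ on $\mathbb R$, and $x>v$. If $K\ge0$ and $K(t)\ge a/((t-v)\ln2)$ on $[x,2x-v]$, then $K$ controls $g$ at $x$.*

**Proof.** (a) For $y\ge x$, integrate $|g'|$ over $[x,y]$. Let $y<x$. If $x\le v-w$, then $g(y)=g(x)$. Otherwise $[x,x+w]\subset[v-w,v+2w]$, and $|g(y)-g(x)|\le\Lambda\min\{x-y,w\}$.

(b) Only $y<v$ matters. Then $x+|y-x|>2x-v$, and $\int_x^{2x-v}dt/(t-v)=\ln2$. $\square$

The next lemma produces equations with prescribed error ratios.

**Lemma 4.2.** *For each $\eta\in(0,1/2]$ there is a constant $C_\eta$ with the following property. Let $0<r<1$, and let $1/4\ge m_0\ge m_1\ge\cdots$ be a finite or infinite sequence of positive numbers. Put $a_k=m_k/(1-m_k)$, and suppose that*
$$Q:=a_0\log_2\frac1r+\sum_ka_k\Big(C_\eta+\big(\tfrac12+\eta\big)\log_2\frac1{m_k}\Big)<1,\qquad r\le\frac{\theta(1-Q)}2. \tag{4.1}$$
*Then $\mathcal P(\theta)$ contains a problem with $H=\mathbb R$, $T=0$, $x_0=0$, $R=1$ and $\beta=x^*=r$, such that $e_{k+1}=m_ke_k$ for each index $k$ of the sequence. Its average $L$ is positive, and is bounded outside each neighborhood of $r$.*

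**Proof.** Choose a Lipschitz function $\psi$ supported in $[1/2,2]$ such that
$$-\eta\le\psi\le1=\psi(1),\qquad\int_{1/2}^1\psi=\int_1^2\psi=0.$$
A narrow peak at $1$ between two shallow troughs will do. Let $\ell\ge1$ be a Lipschitz constant for $\psi$, and put $C_\eta=9\ell+1$.

Define $e_0=r$ and $e_{k+1}=m_ke_k$. If the sequence is finite, put $a_k=0$ after its last index. For each index $k$ of the sequence set
$$g_k(t)=\begin{cases}a_k\,\psi\big((r-t)/e_k\big),&t\le r,\\[2pt] \frac12(a_k-a_{k+1})\min\{1,(t-r)/e_k\},&t\ge r.\end{cases}$$
Since $\sum a_k<\infty$, the function $g=\sum g_k$ is continuous. Let
$$F(x)=\int_r^x\big(1+g(|t|)\big)\,dt.$$
The iterates will see only the peaks to the left of $r$. To the right of $r$, the function $g$ is kept near half the height of the peaks, which halves the mass that $L$ needs.

*The iterates.* Since $e_{k+1}\le e_k/4$, the supports of the $g_k$ in $(-\infty,r]$ have disjoint interiors. Hence $F'>0$ and $F'(r-e_k)=1+a_k$. The vanishing integrals of $\psi$ give $F(r-e_k)=-e_k$. So the Newton step takes $r-e_k$ to
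$$r-e_k+\frac{e_k}{1+a_k}=r-m_ke_k=r-e_{k+1}.$$
In particular, $F'(0)\ge1$ and $0<x_1<r$.

*The average.* By Lemma 4.1(a) with $v=r+e_k$ and $w=3e_k$, the function
$$A_k=\frac{\ell a_k}{e_k}\mathbf 1_{[r-2e_k,\,r+7e_k]}$$
controls $g_k$ at each $x\le r+4e_k$. Its integral is $9\ell a_k$.

The tail $\sum_{k\ge j}g_k$ takes values in $[-\eta a_j,a_j]$ and equals $a_j/2$ on $[r+e_j,\infty)$. By Lemma 4.1(b), it is controlled at each $x>r+4e_j$ by
$$B_j(t)=\frac{(\frac12+\eta)a_j}{(t-r-e_j)\ln2}\,\mathbf 1_{(r+4e_j,\infty)}(t).$$
For a given $x$, the indices with $x\le r+4e_k$ form an initial segment, and the others form a tail. Therefore $K=\sum_kA_k+B$, where $B=\sup_jB_j$, controls $g$ at every point.

Both $a_j$ and $e_j$ are non-increasing. Hence $B=B_j$ on $(r+4e_j,r+4e_{j-1}]$ for $j\ge1$, and the integral of $B$ over this interval is
$$\big(\tfrac12+\eta\big)a_j\log_2\frac{4e_{j-1}-e_j}{3e_j}\le\big(\tfrac12+\eta\big)a_j\log_2\frac2{m_j}.$$
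For $t>5r$ we have $B=B_0$, which contributes at most $a_0\log_2(1/r)$ to $\int_0^1B$. Elsewhere $B=0$. Thus $\int_0^1K\le Q$.

Add a constant to $K$ to obtain $L$ with $\int_0^1L=1$. Then $L\ge1-Q$, so $b\ge(1-Q)/2$ and $\beta=r\le\theta b$. The boundedness of $L$ away from $r$ follows from the formulas for $A_k$ and $B$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $0<\theta<1$.*

(a) *For each $\varepsilon>0$ there is $k_0\ge2$, depending only on $\theta$ and $\varepsilon$, such that every problem in $\mathcal P(\theta)$ satisfies*
$$\sum_{k\ge k_0}m_k\log_2k\le2+\varepsilon.$$

(b) *We have*
$$\lim_{n\to\infty}(n\log_2n)\,W_n(\theta)^{1/n}=2.$$
*The limit is the same if only problems with $H=\mathbb R$ and $T=0$ are allowed.*

(c) *Let $\{\tau_k\}$ be positive and non-increasing. There is a problem in $\mathcal P(\theta)$ with $m_k=\tau_k$ for all large $k$ if and only if $\sum_{k\ge2}\tau_k\log k<\infty$.*

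**Proof.** (a) By convexity, $h(\theta R)\le(1-\theta)h(0)+\theta h(R)=\beta-\theta b\le0$. Hence $\|x^*\|=e_0\le t^*\le\theta R$. Put
$$D=R-e_0\ge(1-\theta)R,\qquad\nu=1-\omega(e_0)>0.$$
Fix $\lambda>2$, and define
$$\delta_i=(1-2/\lambda)\lambda^{-i}D,\qquad\sigma_i=\operatorname{osc}(x^*,\delta_i)/\nu.$$
Every partial sum of $\sum2^i\delta_i$ is less than $D$. By Lemma 3.3 and the monotonicity of $\{\sigma_i\}$,
$$\sum_{i\ge0}\sigma_i\le2,\qquad\sigma_i\le\frac2{i+1}. \tag{4.2}$$

In what follows, the positive constants $c,C,C'$ and the meaning of "large $k$" depend only on $\theta$ and $\lambda$. We need only consider indices with $e_k>0$. Let $i_k=\lfloor\log_\lambda(\delta_0/e_k)\rfloor$. Since $e_k\le(8/9)^kR$, we have $i_k\ge ck$ for large $k$.

The segment from $x_k$ to $x^*$ lies in $\overline U(x^*,\delta_{i_k})$, and $F'(x^*)\succeq\nu$. Hence $F'(x_k)\succeq\nu(1-\sigma_{i_k})$ and $\|E(x_k,x^*)\|\le\nu\sigma_{i_k}e_k$. For large $k$, (2.2) and (4.2) give
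$$m_k\le\frac{\sigma_{i_k}}{1-\sigma_{i_k}}\le\Big(1+\frac Ck\Big)\sigma_{i_k},\qquad m_k\le\frac Ck. \tag{4.3}$$
The second estimate shows that each step crosses many scales:
$$i_k-i_{k-1}\ge\log_\lambda\frac1{m_{k-1}}-1\ge\log_\lambda k-C'.$$
The blocks $\{i:\ i_{k-1}<i\le i_k\}$ are disjoint, and $\sigma_i\ge\sigma_{i_k}$ on the $k$-th block. For large $k_0$, (4.2) therefore yields
$$\sum_{k\ge k_0}(\log_\lambda k-C')\,\sigma_{i_k}\le2.$$
Together with (4.3), this gives
$$\sum_{k\ge k_0}m_k\log_2k\le2\log_2\lambda\cdot\sup_{k\ge k_0}\frac{(1+C/k)\log_\lambda k}{\log_\lambda k-C'}.$$
Choose $\lambda$ close to $2$, and then $k_0$ large.

(b) We use the arithmetic-geometric mean inequality, as is done for quasi-Newton methods in [7]. By (a) and (3.7), for $n>k_0$,
$$\frac{e_n}{e_0}\le\prod_{k=k_0}^{n-1}m_k\le\Big(\frac{2+\varepsilon}{n-k_0}\Big)^{n-k_0}\prod_{k=k_0}^{n-1}\frac1{\log_2k}. \tag{4.4}$$
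Since $\big(\prod_{k=k_0}^{n-1}\log_2k\big)^{1/n}\sim\log_2n$, the upper limit is at most $2+\varepsilon$ for each $\varepsilon>0$.

For the lower limit, fix $c\in(0,2)$ and choose $\eta\in(0,1/2]$ with $\gamma:=c(\frac12+\eta)<1$. In Lemma 4.2 take
$$r=\frac{\theta(1-\gamma)}4,\qquad m_0=\dots=m_{n-1}=\frac c{n\log_2n}.$$
Then $Q\to\gamma$ as $n\to\infty$, so (4.1) holds for large $n$. For these $n$ we obtain a scalar equation with $e_n/e_0=(c/(n\log_2n))^n$. Let $c\to2$.

(c) Necessity follows from (a). Conversely, for $k\ge2$ we have
$$\tau_k\log(1/\tau_k)\le2\tau_k\log k+2k^{-2}\log k,$$
as one sees by separating the cases $\tau_k\ge k^{-2}$ and $\tau_k<k^{-2}$. So both $\sum\tau_k$ and $\sum\tau_k\log(1/\tau_k)$ converge. In Lemma 4.2 take $\eta=1/2$, $r=\theta/4$ and $m_k=\min\{\tau_k,s\}$, where $0<s\le1/4$. By dominated convergence, $Q\to0$ as $s\to0$. Thus (4.1) holds for small $s$, and $m_k=\tau_k$ for all large $k$. $\square$

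At the critical value $\theta=1$, the worst asymptotic rate is the same as for constant $L$.

**Proposition 4.4.** $\displaystyle\lim_{n\to\infty}W_n(1)^{1/n}=1/2$.

**Proof.** The equation $F(x)=-(1-x)^2/2=0$, with $x_0=0$, $L=1$, $R=1$ and $\beta=b=1/2$, gives $W_n(1)\ge2^{-n}$.

For the upper bound, fix an integer $J\ge6$ and a problem in $\mathcal P(1)$. Put $D=R-e_0\ge0$, $r_k=\|x_k\|$ and $\nu_k=1-\omega(r_k)$. Let $e_k>0$.

Suppose first that $e_k<2^{-J}D$. Then $R-r_k\ge D-e_k>(2^J-1)e_k$. Lemma 3.3 gives $\operatorname{osc}(x_k,e_k)\le2\nu_k/J$, so $m_k\le2/J$ by (2.2).

Suppose next that $4^{J+1}J^2D\le e_k\le e_0/2$. Then $r_k\ge e_k$. Put $p=x_k/r_k$, $u=(x^*-x_k)/e_k$ and $\alpha=\|u-p\|$. Since $e_0=\|r_kp+e_ku\|\le r_k+e_k\le R$, we have
$$r_ke_k\alpha^2=(r_k+e_k)^2-e_0^2\le2D(r_k+e_k)\le4Dr_k.$$
Hence $\alpha\le2^{-J}/J$. For $0\le t\le(1-1/J)e_k$, the point $z=x_k+tp$ satisfies $R-\|z\|\ge e_k/J$ and $\|x_k+tu-z\|\le\alpha e_k$. Lemma 3.3 at $z$ gives
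$$\|F'(x_k+tu)-F'(x_k+tp)\|\le2\nu_k/J.$$
On this range of $t$, Lemma 3.4 bounds the mean of $\|F'(x_k+tp)-F'(x_k)\|$ by $\nu_k/2$. For the remaining $t<e_k$ we use $\|F'(x_k+tu)-F'(x_k)\|\le\nu_k$. By (2.2) and (3.4), $m_k\le1/2+3/J$.

Every other index satisfies $e_k>e_0/2$ or $2^{-J}D\le e_k<4^{J+1}J^2D$. By (3.7), there are at most $N_J$ such indices, where $N_J$ depends only on $J$. Hence $W_n(1)\le(1/2+3/J)^{n-N_J}$. Let $n\to\infty$, and then $J\to\infty$. $\square$

**Remark 4.5.**

(a) For $L_0=L$, the majorizing sequence of [1] is Newton's sequence $\{t_n\}$ for $h$ with $t_0=0$, and the estimate of [1, Theorem 3.7] reads $\|x_{n+1}-x_n\|\le t^*-t_n$. This estimate needs the monotonicity of $L$. Indeed, take the example of Theorem 4.3(c) with $\tau_k=(k+2)^{-2}$. There $r=\beta<t^*<R$, so $L$ is bounded near $t^*$ and $h'(t^*)<0$. Thus $t_n\to t^*$ quadratically, whereas $|x_{n+1}-x_n|\ge\frac34e_n\ge\exp(-O(n\log n))$.

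(b) The extremal problems in Theorem 4.3(b) necessarily vary with $n$. For a fixed problem in $\mathcal P(\theta)$ with $\theta<1$, the tails of the series in Theorem 4.3(a) tend to zero. The argument for (4.4) then gives $(e_n/e_0)^{1/n}=o(1/(n\log n))$.

## 5. Convergence domain

We now drop (3.6) and ask how much a small center average can enlarge the convergence domain. Let $0<q_0\le1$ and $q>0$. Consider all problems that satisfy (3.1) and (3.2) with
$$\int_0^RL_0(u)\,du\le q_0,\qquad\int_0^RL(u)\,du\le q.$$
Let $\rho(q_0,q)$ be the supremum of the numbers $\rho$ with the following property: for each such problem with $\|x_1-x_0\|\le\rho R$, the sequence (1.2) is well defined, stays in $U(x_0,R)$ and converges to a solution.

**Theorem 5.1.**

(a) *If $q_0\le1/3$, then $\rho(q_0,q)\ge1/3$ for each $q$.*

(b) *Fix $q_0\in(1/3,1]$, and put $\mu=\max\{1-q_0,1/2\}$. Then, as $q\to\infty$,*
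$$\log_2\frac1{\rho(q_0,q)}=\frac{2q}\mu+O(\log q).$$

**Proof.** (a) This is the classical perturbation argument. Let $\beta=\|x_1\|<R/3$. By (2.1) and (3.1), $\Phi_0$ is a $1/3$-contraction of $\overline U(0,3\beta/2)$ into itself. So there is a solution $x^*$ with $e_0\le3\beta/2$, and $\overline U(x^*,e_0)\subset\overline U(0,3\beta)$. On the latter ball $F'\succeq2/3$, and any two values of $F'$ differ by at most $2/3$.

Choose $\tau\in(0,R-3\beta)$ such that $\omega(t+\tau)-\omega(t)\le1/3$ for $0\le t\le3\beta$. By (2.2), (3.4) and induction,
$$e_{n+1}\le e_n-\tfrac12\min\{e_n,\tau\}.$$
Hence $e_n\to0$.

(b) *Convergence.* Let $J=\lceil2q/\mu\rceil+1$ and $\delta=2^{-J}R$. By Lemma 3.3,
$$\operatorname{osc}(0,\delta)\le2q/J\le\mu(1-1/J).$$
We have $F'\succeq\mu$ on $\overline U(0,\delta)$. This follows from (3.1) if $\mu=1-q_0$, and from the last estimate if $\mu=1/2$.

Suppose that $\|x_1\|\le\delta/J$. By (2.3) and induction, the iterates stay in $\overline U(0,\delta)$ and satisfy $\|x_{n+1}-x_n\|\le(1-1/J)^n\delta/J$. They therefore converge. Since $E(x_n,x_{n+1})\to0$ and the graph of $T$ is closed, the limit solves (1.1). Thus $\rho(q_0,q)\ge2^{-J}/J$.

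*A counterexample.* As in the sharpness examples of the local theory [9], we construct a cycle of period two. Note that $1/2\le\mu<2/3$. For large $q$ put
$$\varepsilon=\frac1q,\qquad a=\frac\mu{2(1-\varepsilon)},\qquad M=\mu+2a,\qquad d=\frac{1-\mu}{2\mu}\in\Big(\frac14,\frac12\Big].$$
Let $g$ be the continuous piecewise linear function with nodes
$$(0,1),\quad(1,\mu),\quad(1+\varepsilon d,M),\quad(1+d-\varepsilon d,M),\quad(1+d,\mu),\quad(2,\mu+a),$$
which is constant on each side of $[0,2]$. Take $H=\mathbb R$, $T=0$, $x_0=0$ and
$$F(x)=-1+\int_0^xg(|t|)\,dt.$$
Then $x_1=1$ and $F(1)=-\mu d$, so $x_2=1+d$. The mean of $g$ on $[1,1+d]$ is $\mu+2a(1-\varepsilon)=2\mu$. Hence $F(1+d)=\mu d$ and $x_3=x_1$. The method does not converge.

We check the hypotheses. The values of $g$ lie in $[\mu,M]$. We have $1-\mu\le q_0$, and $M-1\to2\mu-1<1/3$ as $q\to\infty$. For large $q$, therefore, $|g-1|\le q_0$ and $M-\mu\le1$. If $\Lambda$ is a Lipschitz constant for $g$, then (3.1) holds with $L_0=\Lambda\mathbf 1_{[0,q_0/\Lambda]}$, whose integral is at most $q_0$.

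Up to a constant, $g$ is a sum of four ramps. Each has height at most $1$, is linear on an interval $[v-w,v]\subset[0,2]$ with $\varepsilon/4\le w\le1$, and is constant on each side of that interval. By Lemma 4.1, such a ramp is controlled at each $x\le3$ by
$$\frac1w\mathbf 1_{[v-w,v+2w]}(t)+\frac{\mathbf 1_{[v+w,6]}(t)}{(t-v)\ln2}.$$
The integral of this function is at most $3+\log_2(24q)\le8+\log_2q$. Also $|g-(\mu+a)|\le a$. By Lemma 4.1(b), $g$ is controlled at each $x>3$ by
$$\frac{a\,\mathbf 1_{[3,\infty)}(t)}{(t-2)\ln2}.$$

Let $L$ be the sum of these five functions. For $R\ge3$, condition (3.2) holds and
$$\int_0^RL(u)\,du\le32+4\log_2q+a\log_2R.$$
Define $R$ by setting the right side equal to $q$. Then $\log_2R=2q/\mu-O(\log q)$. Since $|x_1-x_0|=1$, we conclude that $\rho(q_0,q)\le1/R$. $\square$

**Remark 5.2.**

(a) For non-decreasing $L$ and $q\ge1$, convexity gives $\omega(t)\le qt/R$, and the known criterion guarantees convergence when $\|x_1-x_0\|\le R/(2q)$. Theorem 5.1 shows that without monotonicity this length falls to $16^{-q+o(q)}R$ when $q_0\ge1/2$. The center average improves the base $16$ only for $q_0<1/2$. The base tends to $8$ as $q_0$ decreases to $1/3$, and the exponential loss disappears at $q_0=1/3$.

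(b) Our sharp results concern the worst case over all averages. We have not determined the exact convergence threshold for a prescribed non-monotone $L$. Nor have we found the best one-step constant in (3.7), which lies between $1/2$ and $8/9$.
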